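\documentclass[sigconf,nonacm]{acmart}
\title[Three Axioms, One Inequality]{Three Axioms, One Inequality: A Short Proof of Clone-Robustness for Neighborhood-Graph Weightings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Clone-robust weighting limits the influence that an item can gain by being submitted many times with small variations.
Berriaud, Wangsutthitham and Wattenhofer showed how to obtain such weights in every pseudo-metric space: take a symmetric, $k$-local rule for weighting the vertices of a graph, and average it over neighborhood graphs whose radius has a bounded density with support $[0,\alpha]$.
Their proof treats clone fairness, continuity and locality by three separate arguments.
We give a shorter, self-contained proof, in which these three properties are special cases of one inequality for surjections between finite sets.
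It recovers the whole theorem under the original hypotheses, including the running time, and halves the continuity constant.
The same inequality reduces the error term in their bound on duplication attacks from quadratic to linear in the number of original items.
\end{abstract}

\keywords{Clone-Robustness, Neighborhood Graphs, Lipschitz Stability, Threshold Rounding}

\maketitle

\section{Introduction}

Suppose you run a news feed and receive three complaints on the same day.
One author has noticed that a nearly identical post is shown more often than hers.
Another lost half his audience when a few posts were lightly reworded.
A third was crowded out by a thousand paraphrases of a story unrelated to her own.
Do you have three problems to fix, or one?

The theory of clone-robust weighting answers each complaint with its own axiom: \emph{clone fairness}, \emph{continuity} and \emph{locality}.
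The main theorem of \citet[Theorem~4.3]{BWW26} constructs weights that satisfy all three in any pseudo-metric space, and that are also positive and symmetric.
Its proof takes the axioms one at a time.
For each of the three, it builds a set of exceptional distance thresholds, analyzes adjacency at the other thresholds, and estimates an integral.

Yet each complaint compares a set of posts with its image under a map that moves posts only slightly.
The map exchanges two posts in the first case, undoes the rewording in the second, and sends all paraphrases to their source in the third.
We show that it is no harder to analyze an arbitrary surjection than any one of these maps, so the work needs to be done only once.

\paragraph{Contribution \& Outline.}
We recall the axioms in Section~\ref{sec:axioms}, and the construction and its guarantees in Section~\ref{sec:construction} (Theorem~\ref{thm:main}).
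Our contribution is the \emph{merging inequality} of Section~\ref{sec:merging} (Lemma~\ref{lem:merging}), which bounds how much a surjection can change the weight of elements that are far from those it merges.
Each of the three Lipschitz axioms follows by substituting one map, with the original constant or a better one.
The inequality also sharpens the known bound on duplication attacks (Corollary~\ref{cor:attack}), and its dependence on the number of elements is optimal up to a constant factor (Example~\ref{ex:tight}).
Section~\ref{sec:discussion} compares our proof with the original.
Appendix~\ref{app:proof} contains the entire proof, which uses the definitions and no outside result.

\section{Related Work}

\paragraph{Weighting Approximate Clones.}
Independence of clones was introduced for voting rules by \citet{Tideman87}.
Weights that tolerate approximate clones were proposed by \citet{PSZ25} for preference learning, and axiomatized by \citet{BW25}, who constructed them in Euclidean spaces.
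The construction studied here and the theorem we reprove are due to \citet{BWW26}.
The construction has since been applied to voting advice applications \citep{BWBW26}, where the theorem is quoted without a new proof.
We know of no proof other than the original.
We keep its central observation, that nearby points have the same neighbors except on a few short intervals of radii, as well as its use of repeated clone deletion.
Our arguments for positivity, symmetry and running time are condensed versions of the original ones.

\paragraph{Comparing Finite Metric Spaces.}
\citet{BW25} already compare sets of different sizes through surjections.
They use these to define \emph{class continuity}, show that it conflicts with symmetry and clone fairness in $\mathbb{R}^3$, and adopt separate continuity and locality axioms instead.
Our inequality can be read as a Lipschitz form of class continuity at elements far from any merge, for a surjection that need not be optimal.
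In topological data analysis, correspondences of small distortion are the standard way to compare neighborhood complexes at shifted radii \citep[Lemma~4.3]{CSO14}.
Here the graphs must instead be compared at the same radius.

\paragraph{Random Thresholds.}
Averaging a set function over the level sets of a vector is the idea behind the Lov\'asz extension \citep{Lovasz83}.
Two nearby numbers rarely fall on different sides of a common random threshold, a classical fact that is used, for example, to design stable graph algorithms \citep{VY19,LVYZ24}.
Both the original proof and ours rely on it.

\section{Axioms for Clone-Robust Weighting}\label{sec:axioms}

We follow the definitions of \citet{BWW26}.
Let $(M,d)$ be a pseudo-metric space, so that distinct elements may be at distance zero.
A \emph{weighting function} $f$ maps each finite non-empty set $S\subseteq M$ to a probability distribution $f(S)$ on $S$.
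For a distribution $p$ and a set $Y$, we write $p(Y)=\sum_{y\in Y}p(y)$.
A maximum over the empty set is zero.

\begin{definition}[Clone-Robustness]\label{def:robust}
Let $\beta>0$.
A weighting function $f$ is \emph{$\beta$-clone-robust}, with constants $(L_n,L_n',L_n'')_{n\geq1}$, if the following hold for every $S\subseteq M$ with $n\geq 1$ elements and all $x,y\in S$.
\begin{itemize}
\item \textbf{Positivity:} $f(S)(x)>0$.
\item \textbf{Symmetry:} $f(S)(\sigma(x))=f(S)(x)$ for every permutation $\sigma$ of $S$ that preserves distances.
\item \textbf{Lipschitz Clone Fairness:}
\[ |f(S)(x)-f(S)(y)|\leq L_n\, d(x,y). \]
\item \textbf{Lipschitz Continuity:} for every injection $\pi:S\to M$,
\[ |f(\pi(S))(\pi(x))-f(S)(x)|\leq L_n'\max_{a\in S}d(a,\pi(a)). \]
\item \textbf{Lipschitz $\beta$-Locality:} if $d(x,y)\geq\beta$, then for every finite $Z\subseteq M\setminus S$,
\[ |f(S\cup Z)(y)-f(S)(y)|\leq L_n''\max_{z\in Z}d(x,z). \]
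\end{itemize}
\end{definition}

\section{Weights from Neighborhood Graphs}\label{sec:construction}

For $r\geq0$, the \emph{neighborhood graph} $G_r(S)$ has vertex set $S$, and joins two distinct elements when their distance is at most $r$.
Two vertices of a graph $G$ are \emph{equivalent} if they have the same closed neighborhood.
We write $d_G$ for the number of edges on a shortest path, which is infinite between different components.

\begin{definition}[Clone-Robustness on Graphs]\label{def:graph}
A \emph{graph weighting function} $w$ maps each finite non-empty undirected graph $G$ to a probability distribution $w(G)$ on its vertices.
For $k>0$, it is \emph{$k$-clone-robust} if it has two properties.
\begin{itemize}
\item \textbf{Symmetry:} $w(H)(\sigma(x))=w(G)(x)$ for every isomorphism $\sigma:G\to H$ and every vertex $x$ of $G$.
\item \textbf{$k$-Locality:} if $u\neq v$ are equivalent in $G$, then $w(G\setminus\{v\})(y)=w(G)(y)$ for every $y\neq v$ with $d_G(u,y)>k$.
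\end{itemize}
\end{definition}

\begin{example}\label{ex:CU}
The \emph{class-uniform} function $w^{\mathrm{CU}}$ of \citet{BWW26} divides the weight equally among the equivalence classes, and then equally within each class.
It is symmetric.
It is also $1$-local, since deleting one of two equivalent vertices shrinks their class and changes no other class.
\end{example}

We can now state the theorem with explicit constants.

\begin{theorem}[Berriaud, Wangsutthitham and Wattenhofer]\label{thm:main}
Let $w$ be a $k$-clone-robust graph weighting function, let $\alpha>0$, and let $\nu\leq\overline{\nu}$ be a probability density with support $[0,\alpha]$.
In every pseudo-metric space $(M,d)$, the formula
\[
  f_{\nu,w}(S)(x):=\int_0^\alpha \nu(r)\,w(G_r(S))(x)\,dr
\]
defines a $k\alpha$-clone-robust weighting function, with constants
\[
  L_n=2\overline{\nu}n,\qquad L_n'=\overline{\nu}n^2,\qquad L_n''=2\overline{\nu}n.
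\]
For $|S|=n$, the value $f_{\nu,w}(S)(x)$ can be computed in time
\[ O\big(n^2(W(n)+C_\nu+C_d+\log n)\big). \]
Here $W(n)$ bounds the cost of evaluating $w$ on an $n$-vertex graph, $C_\nu$ that of evaluating the cumulative distribution function of $\nu$, and $C_d$ that of evaluating $d$.
\end{theorem}

\noindent The precise statement in Appendix~A of \citet{BWW26} is the same, except that it has $L_n'=2\overline{\nu}n^2$.
From now on, we fix $w$, $k$, $\alpha$ and $\nu$ as in Theorem~\ref{thm:main}, and write $f=f_{\nu,w}$.

\section{Stability under Surjections}\label{sec:merging}

A surjection from one set of posts onto another can both move posts and merge them.
The next definition records how far posts move, and which of them stay clear of all merges.

\begin{definition}[Clouds and Remote Elements]\label{def:cloud}
Let $\varphi:T\to S$ be a surjection between finite non-empty subsets of $M$.
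The \emph{cloud} of $a\in S$ and its diameter are
\[
  C_a:=\{a\}\cup\varphi^{-1}(a),\qquad D_a:=\max_{u,v\in C_a}d(u,v).
\]
An element $y\in T$ is \emph{remote} if $d(a,\varphi(y))\geq k\alpha$ for every $a\in S$ with at least two preimages.
\end{definition}

\noindent The sets $S$ and $T$ may overlap, and so may the clouds.
If $\varphi$ is a bijection, every element of $T$ is remote.

\begin{lemma}[Merging Inequality]\label{lem:merging}
Let $\varphi:T\to S$ be as in Definition~\ref{def:cloud}, and let $Y\subseteq T$ be a set of remote elements. Then
\[
  \big|f(T)(Y)-f(S)(\varphi(Y))\big|\;\leq\;\overline{\nu}\,|S|\sum_{a\in S}D_a .
\]
\end{lemma}

\noindent The idea is to discard one interval of radii for each pair of clouds, so that the size of $T$ never enters the bound.
At every other radius, $G_r(T)$ is a copy of $G_r(S)$ with some vertices cloned.
Appendix~\ref{app:proof} proves Lemma~\ref{lem:merging} and deduces Theorem~\ref{thm:main} from it.

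\paragraph{Consequences for Duplication Attacks.}
The theorem only needs the case $|Y|=1$.
Allowing larger sets improves Corollary~4.4 of \citet{BWW26}, whose error term is $2\overline{\nu}|S|^2\rho$.

\begin{corollary}\label{cor:attack}
Let $S\subseteq M$ be finite, let $t\in S$ and $\rho\geq0$, and let $A\subseteq M\setminus S$ be a finite set of elements within distance $\rho$ of $t$. Then
\[
  f(S\cup A)(A\cup\{t\})\;\leq\sum_{\substack{y\in S\\ d(t,y)<k\alpha}}f(S)(y)\;+\;2\overline{\nu}\,|S|\,\rho .
\]
\end{corollary}

\begin{proof}
Let $\varphi:S\cup A\to S$ fix $S$ pointwise and send $A$ to $t$, so that $\sum_aD_a=D_t\leq2\rho$.
The set $Y=\{y\in S: d(t,y)\geq k\alpha\}$ consists of remote elements and is disjoint from $A\cup\{t\}$.
The left-hand side is thus at most $1-f(S\cup A)(Y)$, which Lemma~\ref{lem:merging} bounds by $1-f(S)(Y)+2\overline{\nu}|S|\rho$.
\end{proof}

The factor $|S|$ in Lemma~\ref{lem:merging} and in the locality constant cannot be replaced by $o(|S|)$, even on the real line.

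\begin{example}\label{ex:tight}
Take $M=\mathbb{R}$, $w=w^{\mathrm{CU}}$, $k=\alpha=1$ and $\nu$ uniform.
For $m\geq3$, put $\rho=1/(2m)$ and $u_i=\frac12+i\rho$, and let $S=\{0,u_1,\dots,u_m,3\}$.
We add the point $\rho$ as a near-duplicate of $0$.

At every radius $r\leq1$, the point $3$ is isolated, so its weight is the reciprocal of the number of classes.
Adding a vertex never lowers that number.
If $u_{i-1}\leq r<u_i$ with $2\leq i\leq m-1$, then $G_r(S)$ has the four classes
\[ \{0\},\quad\{u_1,\dots,u_{i-1}\},\quad\{u_i,\dots,u_m\},\quad\{3\}. \]
The new point is adjacent to exactly $0,u_1,\dots,u_i$.
It forms a class of its own and separates $u_i$ from $u_{i+1},\dots,u_m$, which gives six classes.
Hence
\[
  f(S)(3)-f(S\cup\{\rho\})(3)\geq(m-2)\rho\Big(\frac14-\frac16\Big)=\frac{|S|-4}{12}\,\rho .
\]
\end{example}

\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with the Original Proof.}
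For the three Lipschitz axioms, \citet{BWW26} use three different exceptional sets of radii, each with its own adjacency analysis and its own integral estimate.
We use one exceptional set and one estimate.
The case analysis of adjacency also disappears, because each of our intervals is defined to contain the distances being compared.
Clone fairness needs no argument of its own, since it is the merging inequality for a transposition.
The improved constants are a by-product, and could also be obtained by more careful accounting in the original proof.

\paragraph{Future Work.}
Example~\ref{ex:tight} settles the order of the locality constant for $w^{\mathrm{CU}}$.
We leave open the optimal order of its continuity constant, and whether some other clone-robust graph weighting function yields a locality constant independent of $|S|$.

\begin{thebibliography}{9}

\bibitem[Berriaud et~al.(2026a)]{BWW26}
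Damien Berriaud, Supanat Wangsutthitham, and Roger Wattenhofer. 2026a.
Breaking the Illusion of Artificial Consensus: Clone-Robust Weighting in Arbitrary Metric Spaces.
arXiv:2602.24024.

\bibitem[Berriaud and Wattenhofer(2025)]{BW25}
Damien Berriaud and Roger Wattenhofer. 2025.
Clone-Robust Weights in Metric Spaces: Handling Redundancy Bias in Benchmark Aggregation.
arXiv:2502.03576. Also in \emph{Proc.\ AAMAS 2026}.

\bibitem[Berriaud et~al.(2026b)]{BWBW26}
Damien Berriaud, Liv Weiss, Frederic Berdoz, and Roger Wattenhofer. 2026b.
Defending Digital Democracy: Mitigating Redundancy Attacks in Voting Advice Applications.
arXiv:2612.39555.

\bibitem[Chazal et~al.(2014)]{CSO14}
Fr\'ed\'eric Chazal, Vin de Silva, and Steve Oudot. 2014.
Persistence Stability for Geometric Complexes.
\emph{Geometriae Dedicata} 173, 193--214. arXiv:1207.3885.

\bibitem[Liu et~al.(2024)]{LVYZ24}
Quanquan C. Liu, Grigoris Velegkas, Yuichi Yoshida, and Felix Zhou. 2024.
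Pointwise Lipschitz Continuous Graph Algorithms.
arXiv:2405.08938.

\bibitem[Lov\'asz(1983)]{Lovasz83}
L\'aszl\'o Lov\'asz. 1983.
Submodular Functions and Convexity.
In \emph{Mathematical Programming: The State of the Art}. Springer, 235--257.

\bibitem[Procaccia et~al.(2025)]{PSZ25}
Ariel D. Procaccia, Benjamin Schiffer, and Shirley Zhang. 2025.
Clone-Robust AI Alignment.
In \emph{Proc.\ ICML 2025}.

\bibitem[Tideman(1987)]{Tideman87}
T. Nicolaus Tideman. 1987.
Independence of Clones as a Criterion for Voting Rules.
\emph{Social Choice and Welfare} 4, 185--206.

\bibitem[Varma and Yoshida(2019)]{VY19}
Nithin Varma and Yuichi Yoshida. 2019.
Average Sensitivity of Graph Algorithms.
arXiv:1904.03248.

\end{thebibliography}

\appendix

\section{Proof of the Main Theorem}\label{app:proof}

We first check that $f$ is well defined.
Let $0=r_0<\dots<r_\ell$ be the distances that occur in $S$, let $r_{\ell+1}=\infty$, and let $\Gamma$ be the cumulative distribution function of $\nu$, with $\Gamma(\infty)=1$.
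Since $G_r(S)$ is constant for $r\in[r_i,r_{i+1})$,
\begin{equation}\label{eq:sum}
  f(S)=\sum_{i=0}^{\ell}\big(\Gamma(r_{i+1})-\Gamma(r_i)\big)\,w(G_{r_i}(S)).
\end{equation}
This is a convex combination of distributions on $S$, so $f$ is a weighting function.

\begin{proof}[Proof of Lemma~\ref{lem:merging}]
For $a,b\in S$, let $I_{ab}=I_{ba}$ be the smallest closed interval containing $d(u,v)$ for all $u\in C_a$ and $v\in C_b$.
Its length is at most $D_a+D_b$ by the triangle inequality, and $I_{aa}=[0,D_a]$.
Summing over unordered pairs counts each $D_a$ exactly $|S|$ times, so the union $B$ of these intervals has measure at most $|S|\sum_aD_a$.
Two probabilities differ by at most one, and $\nu\leq\overline{\nu}$.
It therefore suffices to show that, for every $r\in[0,\alpha)\setminus B$,
\begin{equation}\label{eq:agree}
  w(G_r(T))(Y)=w(G_r(S))(\varphi(Y)).
\end{equation}

Fix such an $r$.
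For all $u,v\in T$, the interval $I_{\varphi(u)\varphi(v)}$ contains both $d(u,v)$ and $d(\varphi(u),\varphi(v))$, but not $r$. Thus
\begin{equation}\label{eq:same}
  d(u,v)\leq r\iff d(\varphi(u),\varphi(v))\leq r .
\end{equation}
Suppose that $u\neq v$ have the same image $a$.
Neither is remote, and by~\eqref{eq:same} they are equivalent in $G_r(T)$.
Again by~\eqref{eq:same}, a path of at most $k$ edges from $u$ to some $y\in Y$ would give $d(a,\varphi(y))\leq kr<k\alpha$, which is impossible as $y$ is remote.
By $k$-locality, deleting $v$ therefore changes no weight in $Y$.

After the deletion, $\varphi$ is still surjective, \eqref{eq:same} still holds, and the elements of $Y$ are still remote.
We may thus repeat until $\varphi$ is a bijection.
By~\eqref{eq:same} it is then an isomorphism onto $G_r(S)$, and the symmetry of $w$ gives~\eqref{eq:agree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
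Let $|S|=n$ and $x,y\in S$.
The first three properties are instances of Lemma~\ref{lem:merging}.
\begin{itemize}
\item \textbf{Lipschitz Clone Fairness:}
Let $\varphi:S\to S$ exchange $x$ and $y$, and let $Y=\{x\}$.
Then $D_x=D_y=d(x,y)$ and all other diameters vanish, so the bound is $2\overline{\nu}n\,d(x,y)$.

\item \textbf{Lipschitz Continuity:}
Let $\varphi=\pi^{-1}:\pi(S)\to S$ and $Y=\{\pi(x)\}$.
Then $D_a=d(a,\pi(a))$, so the bound is at most $\overline{\nu}n^2\max_{a\in S}d(a,\pi(a))$.

\item \textbf{Lipschitz $k\alpha$-Locality:}
Let $\varphi:S\cup Z\to S$ fix $S$ pointwise and send $Z$ to $x$.
If $d(x,y)\geq k\alpha$, then $y$ is remote, and we take $Y=\{y\}$.
Only $D_x\leq2\max_{z\in Z}d(x,z)$ can be non-zero, so the bound is at most $2\overline{\nu}n\max_{z\in Z}d(x,z)$.

\item \textbf{Symmetry:}
A distance-preserving permutation of $S$ is an automorphism of every $G_r(S)$, so it preserves each term of~\eqref{eq:sum}.

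\item \textbf{Positivity:}
The first coefficient in~\eqref{eq:sum} is positive because $0$ is in the support of $\nu$, so we only need $w(G_0(S))(x)>0$.
By the triangle inequality, $G_0(S)$ is a disjoint union of cliques, say $c$ of them.
By $k$-locality, deleting a vertex from a clique of size at least two changes no weight outside that clique.
As weights sum to one, every clique keeps its total weight.
Such deletions lead to the edgeless graph on $c$ vertices, so by symmetry each total is $1/c$.
Symmetry also divides this total equally within each clique of $G_0(S)$.

\item \textbf{Evaluation Complexity:}
Compute and sort the pairwise distances in time $O(n^2(C_d+\log n))$.
Then evaluate~\eqref{eq:sum}, inserting the edges in sorted order.
Each of its at most $n^2$ terms needs one evaluation of $w$ and at most one new value of $\Gamma$.\qedhere
\end{itemize}
\end{proof}

\end{document}
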